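\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Optimality of equidistant sampling]{Extremes on discrete grids: optimality of equidistant sampling under reflection positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
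\maketitle

\noindent{\bf Abstract:}
For a centered Gaussian process $\eta$ with stationary increments and a grid $\Lambda\subset\R$, we study the Pickands constant
\[
\HH_\eta^\Lambda=\lim_{S\to\infty}\frac1S\,\E\max_{t\in\Lambda\cap[0,S]}e^{\sqrt2\eta(t)-\var(\eta(t))}
\]
as a function of $\Lambda$. We assume that the variance of $\eta$ is a Bernstein function growing faster than the logarithm. This holds for fractional Brownian motion with Hurst index $H\le1/2$, but not for $H>1/2$. We prove that the equidistant grid maximizes the constant among all grids of the same density, and we characterize the maximizers. We also obtain a variational formula for the constant of the grid $\delta\Z$, which shows that it is strictly decreasing in $\delta$. These results order the overflow asymptotics of a class of Gaussian queues on periodic grids. The same argument applies to any stationary reflection positive process, such as a reversible Markov process: among stationary inspection schedules of a given intensity that are independent of the process, the equidistant one minimizes the mean time to find the process in any given set.

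\section{Introduction}\label{s.intro}

Let $X(t)$, $t\in\R$, be a centered Gaussian process with stationary increments, $X(0)=0$ and variance function $\sigma^2$. Given $c>0$ and a {\it grid}, that is, a locally finite set $\Lambda\subset\R$, consider the reflected process
\begin{equation}\label{Q}
Q_{\Lambda,X}(t)=\sup_{s\in\Lambda,\ s\ge t}\big(X(s)-X(t)-c(s-t)\big),\qquad t\in\Lambda .
\end{equation}
It describes the buffer content of a fluid queue that is operated, or simulated, at the epochs of $\Lambda$.

The tail of the continuous-time version of \eqref{Q} is well understood, see \cite{HP99,Die05}. D\c{e}bicki and Jasnovidov \cite{DJ22} found the exact asymptotics for $\Lambda=\delta\Z$. Under regularity assumptions on $\sigma^2$, they showed that the role of the grid is decided by $\varphi=\lim_{t\to\infty}\sigma^2(t)/t$. If $\varphi=\infty$, the grid has no first-order effect. If $\varphi=0$, it enters through the factor $1/\delta$. If $\varphi\in(0,\infty)$, it enters through the {\it discrete Pickands constant}
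\begin{equation}\label{Hdelta}
\HH_\eta^\delta=\lim_{S\to\infty}\frac1S\,\E\max_{t\in\delta\Z\cap[0,S]}e^{\sqrt2\eta(t)-\var(\eta(t))},
\end{equation}
where $\eta$ is a multiple of $X$. With $\eta=B_H$, a fractional Brownian motion, the same constant governs Gaussian extremes on grids whose mesh is comparable with the length of a high excursion \cite{Pic69,Pit04}. It is also the quantity computed in simulations of the classical Pickands constant \cite{DY14}.

The constant \eqref{Hdelta} is the rate at which the grid detects high excursions. Thus a larger constant means a smaller discretization bias, and two questions arise.
\begin{itemize}
\item[{\bf Q1}:] Is a finer grid always better, that is, does $\HH_\eta^\delta$ decrease in $\delta$?
\item[{\bf Q2}:] For a given number of points per unit time, is the equidistant grid the best one?
\end{itemize}
Inclusion of grids compares $\HH_\eta^\delta$ and $\HH_\eta^{\delta'}$ only when $\delta'/\delta$ is an integer. Slepian-type inequalities do not apply directly, because moving a point increases some distances and decreases others. In fact, both questions have a negative answer for general $\eta$, see Section \ref{s.counter}.

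Bisewski and Jasnovidov \cite{BJ} answered {\bf Q1} for $B_{1/2}$ and $B_1$, using explicit formulas that are available only in these two cases. We know of no answer for any other Hurst index, and of no published answer to {\bf Q2} even for Brownian motion. Particular random and non-equidistant grids for the Brownian maximum on a fixed interval are studied in \cite{CG97,BCM18}. Equal spacing is known to be optimal for sums of convex pair interactions \cite{Haj59,CK07} and for multimodular costs in queueing \cite{Haj85}. The expected maximum in \eqref{Hdelta}, however, couples all points of the grid at once.

In this paper we answer both questions affirmatively when the variance of $\eta$ is a Bernstein function growing faster than the logarithm. This covers $B_H$ for all $H\le1/2$, which are the fractional Brownian inputs for which a fixed grid affects the asymptotics in \cite{DJ22}. The main result is a two-sided inequality for an arbitrary finite set of points. It shows that no placement of $n$ points improves on the equidistant one with the same endpoints by more than a constant independent of $n$, and it quantifies the loss caused by unequal gaps. The method also answers the analogous questions at every finite level, for every stationary reversible Markov process and every stationary Gaussian process with completely monotone covariance. It does not apply to $B_H$ with $H\in(1/2,1)$, where both questions remain open.

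The proof uses {\it reflection positivity} and the Osterwalder--Schrader construction \cite{OS73,FILS78}. Reflection positivity of $B_H$ for $H\le1/2$ is known, see \cite{JNO18}. We apply the construction to the expected maximum itself, and find that $\delta\HH_\eta^\delta$ is a capacity given by a Dirichlet principle. An irregular grid then behaves like a non-reversible chain in space-time, and we choose test vectors as in the non-reversible Dirichlet principle of Doyle \cite{Doy94} and Gaudilli\`ere and Landim \cite{GL14}. The new step is to show that the gain in capacity due to non-reversibility never exceeds the loss due to unequal gaps. This reduces to the concavity of $d\mapsto1/(1+x^d)$ on $(0,\infty)$ for $x\in[0,1]$.

{\it Outline of the paper.} Section \ref{s.prelim} contains the assumptions and the overflow asymptotics on periodic grids. The main results are stated in Section \ref{s.main}. Section \ref{s.examples} gives examples and a counterexample. The proofs are collected in Section \ref{s.proofs}.

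\section{Notation and preliminary results}\label{s.prelim}

Let $\eta(t)$, $t\in\R$, be a centered Gaussian process with stationary increments, $\eta(0)=0$ and variance function $\sigma_\eta^2$. We work with the following conditions.

\medskip
\noindent{\bf C1}: $\sigma_\eta^2$ is a Bernstein function of $|t|$, that is,
\[
\sigma_\eta^2(t)=b|t|+\int_{(0,\infty)}\big(1-e^{-s|t|}\big)\mu(ds),
\]
where $b\ge0$ and $\mu$ is a measure with $\int\min(1,s)\mu(ds)<\infty$.

\medskip
\noindent{\bf C2}: $\sigma_\eta^2(t)/\ln t\to\infty$ as $t\to\infty$.

\medskip
For a finite set $M\subset\R$ put
\[
\HH_\eta(M)=\E\max_{t\in M}e^{\sqrt2\eta(t)-\sigma_\eta^2(t)},
\]
where a maximum over the empty set is $0$. We recall a standard fact, see \cite{KSH09,DY14}. For a centered Gaussian vector $(G_1,\dots,G_n)$, exponential tilting by $G_1$ gives
\begin{equation}\label{vario}
\E\max_ie^{G_i-\var(G_i)/2}=\E\max_ie^{G_i-G_1-\var(G_i-G_1)/2}.
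\end{equation}
Hence the left side depends only on the numbers $\var(G_i-G_j)$, and it depends on them continuously. In particular, $\HH_\eta(M+t)=\HH_\eta(-M)=\HH_\eta(M)$. With $\Psi$ the standard normal survival function, we also have
\begin{equation}\label{gamma}
\gamma(t):=2-\HH_\eta(\{0,t\})=2\Psi\big(\sigma_\eta(t)/\sqrt2\big)\le e^{-\sigma_\eta^2(t)/4}.
\end{equation}

The Pickands constant of a grid $\Lambda$ is
\[
\HH_\eta^\Lambda=\lim_{S\to\infty}\frac{\HH_\eta(\Lambda\cap[0,S])}S,
\]
provided that the limit exists. Thus $\HH_\eta^\delta=\HH_\eta^{\delta\Z}$. We call $\Lambda$ {\it periodic with mean spacing $\delta$} if, for some $L>0$, we have $\Lambda+L=\Lambda$ and $\Lambda\cap[0,L)$ has $L/\delta$ points. For such grids the limit exists by subadditivity.

We first record how $\HH_\eta^\Lambda$ enters the queueing problem. We consider two types of input, and write $t_*=\alpha/(c(1-\alpha))$ in both.
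\begin{itemize}
\item[(i)] $\sigma^2$ has the form in {\bf C1} with $b>0$, so that $\varphi=b\in(0,\infty)$. We put
\[
\alpha=\tfrac12,\qquad \eta=\frac{c\sqrt2}{\varphi}X,\qquad \Delta(u)=1 .
\]
\item[(ii)] $X=B_H$ is a standard fractional Brownian motion with $H<1/2$. We put
\[
\alpha=H,\qquad\eta=B_H,\qquad\Delta(u)=\Big(\frac{\sqrt2\,\sigma^2(ut_*)}{u(1+ct_*)}\Big)^{1/H}.
\]
\end{itemize}
In both cases $\eta$ satisfies {\bf C1--C2}, and $\Delta(u)$ is the time scale of an excursion of $X(t)-ct$ above $u$.

\begin{theo}\label{t.queue}
Let $X$ be of type (i) or (ii), and let $\Lambda$ be a periodic grid containing $0$. Then $\HH_\eta^\Lambda\in(0,\infty)$ and, as $u\to\infty$,
\[
\pk{Q_{\Delta(u)\Lambda,X}(0)>u}\sim\frac{\HH_\eta^\Lambda}{\Delta(u)}\int_0^\infty\Psi\Big(\frac{u+ct}{\sigma(t)}\Big)dt .
\]
\end{theo}

For type (i) and $\Lambda=\delta\Z$, this is another form of the asymptotics in \cite[Theorem 2.1]{DJ22}. The extension is obtained by the usual double-sum method, and we include the proof for completeness.

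\section{Main Results}\label{s.main}

For points $t_1<t_2<\cdots$ we denote the gaps by $d_i=t_{i+1}-t_i$. Let $\omega(x)=\min(x^2,|x|)$ and
\[
C_\delta=2\sum_{k=0}^\infty(k+1)\gamma(k\delta),
\]
which is finite under {\bf C2} by \eqref{gamma}. We start with finite sets.

\begin{theo}\label{t.finite}
Let $\eta$ satisfy {\bf C1--C2} and let $\delta>0$. There exists $\kappa_\delta>0$ such that, for every $n\ge2$ and every $M=\{t_1<\dots<t_n\}$ with $t_n-t_1=(n-1)\delta$,
\begin{equation}\label{main}
1+\sum_{i=1}^{n-1}d_i\HH_\eta^{d_i}\ \le\ \HH_\eta(M)\ \le\ C_\delta+(n-1)\delta\HH_\eta^\delta-\kappa_\delta\sum_{i=1}^{n-1}\omega(d_i-\delta).
\end{equation}
\end{theo}

\begin{remark}
For equidistant $M$ the two sides of \eqref{main} differ by $C_\delta-1$. The lower bound is also attained, up to a bounded term, whenever the gaps take values in a fixed finite set and equal gaps are consecutive. This follows from subadditivity and the upper bound applied to each run of equal gaps.
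\end{remark}

The next theorem answers {\bf Q2} and identifies all optimal grids.

\begin{theo}\label{t.opt}
Let $\eta$ satisfy {\bf C1--C2}, and let $\Lambda\cap[0,\infty)=\{t_1<t_2<\cdots\}$ with $t_n/n\to\delta\in(0,\infty)$. Then
\[
\limsup_{S\to\infty}\frac{\HH_\eta(\Lambda\cap[0,S])}S\le\HH_\eta^\delta .
\]
Moreover, $\HH_\eta^\Lambda$ exists and equals $\HH_\eta^\delta$ if and only if $\frac1n\sum_{i=1}^n|d_i-\delta|\to0$.
\end{theo}

Question {\bf Q1} is answered by a variational formula.

\begin{theo}\label{t.mono}
Let $\eta$ satisfy {\bf C1--C2}. For every $\delta>0$,
\begin{equation}\label{dirichlet}
\delta\HH_\eta^\delta=\inf\sum_{j,k}w_jw_k\Big(\HH_\eta\big((-K_j)\cup(K_k+\delta)\big)-\HH_\eta\big((-K_j)\cup K_k\big)\Big).
\end{equation}
The infimum is over finite families of finite sets $K_j\subset[0,\infty)$ containing $0$, and real weights with $\sum_jw_j=1$. On $(0,\infty)$, the function $\delta\mapsto\delta\HH_\eta^\delta$ is positive and strictly concave, and $\delta\mapsto\HH_\eta^\delta$ is strictly decreasing.
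\end{theo}

Together with Theorem \ref{t.queue}, these results give the following comparison of queues.

\begin{korr}\label{c.queue}
Let $X$ be of type (i) or (ii) and let $\delta>0$. If $\Lambda\ne\delta\Z$ is a periodic grid that contains $0$ and has mean spacing at least $\delta$, then
\[
\lim_{u\to\infty}\frac{\pk{Q_{\Delta(u)\Lambda,X}(0)>u}}{\pk{Q_{\Delta(u)\delta\Z,X}(0)>u}}=\frac{\HH_\eta^\Lambda}{\HH_\eta^\delta}<1 .
\]
\end{korr}

Our last result needs neither Gaussianity nor a high level. Let $Y(t)$, $t\in\R$, be a jointly measurable stationary process with values in a measurable space. We call $Y$ {\it reflection positive} if $Y(-\,\cdot)$ has the same finite-dimensional distributions as $Y$, and
\begin{equation}\label{RP}
\E\big[\Phi(Y(s_1),\dots,Y(s_k))\,\Phi(Y(-s_1),\dots,Y(-s_k))\big]\ge0
\end{equation}
for all $s_1,\dots,s_k\ge0$ and all bounded measurable real $\Phi$. For a measurable set $A$ and a random grid $N$, let
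\[
\tau_N=\inf\{t\in N\cap[0,\infty):Y(t)\in A\}
\]
be the first inspection that finds $Y$ in $A$, with $\inf\emptyset=\infty$. Let $N_\delta=\delta(\Z+U)$, where $U$ is uniform on $[0,1]$ and independent of $Y$.

\begin{theo}\label{t.levels}
Let $Y$ be reflection positive, and let $N$ be a stationary simple point process that is independent of $Y$ and has intensity at most $1/\delta$. Then, for every measurable set $A$,
\[
\E e^{-q\tau_N}\le\E e^{-q\tau_{N_\delta}}\quad\text{for all }q>0,\qquad\text{and}\qquad\E\tau_N\ge\E\tau_{N_\delta}.
\]
\end{theo}

\section{Examples}\label{s.examples}

\subsection{Fractional Brownian motion.}
For $H<1/2$ we have
\[
|t|^{2H}=\frac{2H}{\Gamma(1-2H)}\int_0^\infty\big(1-e^{-s|t|}\big)s^{-1-2H}ds,
\]
and $H=1/2$ corresponds to $b=1$, $\mu=0$. So {\bf C1--C2} hold. It is known that $\HH_{B_H}^\delta$ tends to the classical Pickands constant $\HH_{B_H}$ as $\delta\downarrow0$, see \cite[Proposition 3]{DY14} and the remark following it.

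\begin{korr}
Let $H\in(0,1/2]$. Then $\HH_{B_H}^\delta$ increases strictly to $\HH_{B_H}$ as $\delta$ decreases to $0$. Among periodic grids with mean spacing $\delta$, the constant $\HH_{B_H}^\Lambda$ is maximized exactly by the translates of $\delta\Z$.
\end{korr}

\begin{remark}
Our method cannot cover $H>1/2$. The construction in Lemma \ref{l.hilbert} would give $\gamma(t)=\int_{[0,1]}x^t\rho(dx)$ for a measure $\rho$, whereas $\gamma$ is then positive and decays faster than any exponential. Integrated stationary processes are also excluded, since their variance is not concave near $0$.
\end{remark}

\subsection{Markov and stationary Gaussian processes.}
Let $Y$ be a stationary reversible Markov process. Given $Y(0)$, its future and its reversed past are independent and equally distributed. So the left side of \eqref{RP} is the expectation of a square, and $Y$ is reflection positive. One example is the continuous-time storage process with Brownian input, which is a stationary reflected Brownian motion with negative drift.

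Next, let $Y$ be a measurable centered stationary Gaussian process with covariance $\int_{[0,\infty)}e^{-s|t|}\mu(ds)$, where $\mu$ is finite. An example is $e^{-|t|^{2H}}$ with $H\le1/2$. Then $Y$ is a limit, in finite-dimensional distributions, of finite sums of independent Ornstein--Uhlenbeck processes. These sums are functions of reversible Markov processes. Hence \eqref{RP} holds for bounded continuous $\Phi$, and by approximation in $L^2$ for bounded measurable $\Phi$.

\begin{korr}
Let $Y$ be the Brownian storage process or a stationary Gaussian process as above, and let $u$ be any level. Among stationary simple point processes of intensity $1/\delta$ that are independent of $Y$, the grid $N_\delta$ minimizes the mean time until an inspection finds $Y>u$. This minimal mean time is nondecreasing in $\delta$.
\end{korr}

\subsection{Brownian motion with a periodic perturbation.}\label{s.counter}
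Condition {\bf C1} cannot simply be dropped. Let $Z_1,Z_2$ be independent standard normal variables, independent of $B=B_{1/2}$, and put
\[
\eta(t)=\ve B(t)+V(t)-V(0),\qquad V(t)=Z_1\cos2\pi t+Z_2\sin2\pi t .
\]
Then {\bf C2} holds. Since $V$ is constant on $\Z$, we have $\HH_\eta^1=\HH_{\ve B}^1=\ve^2\HH_B^{\ve^2}\le\ve^2\HH_B$. By \eqref{vario},
\[
\HH_\eta(M)=\E\max_{t\in M}e^{\sqrt2\ve B(t)-\ve^2|t|}\,e^{\sqrt2V(t)-1}.
\]
On the grid $\frac32\Z$ we have $V(3k/2)=(-1)^kZ_1$. Keep only even $k$ when $Z_1>0$, and only odd $k$ when $Z_1<0$. This gives
\[
\HH_\eta^{3/2}\ge2\big(1-\Psi(\sqrt2)\big)\,\ve^2\HH_B^{3\ve^2}.
\]
Since $2(1-\Psi(\sqrt2))>1$, we get $\HH_\eta^{3/2}>\HH_\eta^1$ for small $\ve$. The grid $\{0,1,3/2\}+3\Z$ contains $\frac32\Z$ and has mean spacing $1$, so it is strictly better than $\Z$.

\section{Proofs}\label{s.proofs}

Let $\xi(t)$, $t\in\R$, be nonnegative integrable functions on a space with a measure $\nu$. For finite $M\subset\R$ put
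\[
F(M)=\int\max_{t\in M}\xi(t)\,d\nu .
\]
We call $F$ {\it admissible} if $F(M+t)=F(-M)=F(M)$ for all $M$ and $t$, and if the symmetric kernel
\begin{equation}\label{kernel}
\mathcal K(K,L)=F(K)+F(L)-F\big((-K)\cup L\big)=\int\min\Big(\max_{t\in-K}\xi(t),\max_{t\in L}\xi(t)\Big)d\nu
\end{equation}
is positive semidefinite on the finite subsets $K,L$ of $[0,\infty)$.

\begin{lem}\label{l.RP}
If $\eta$ satisfies {\bf C1}, then $F=\HH_\eta(\cdot)$ is admissible.
\end{lem}

The next lemma is the Osterwalder--Schrader construction for the kernel \eqref{kernel}.

\begin{lem}\label{l.hilbert}
Let $F$ be admissible. There exist a real Hilbert space, vectors $[K]$ in it indexed by the finite sets $K\subset[0,\infty)$, and a self-adjoint operator $T$ with $0\le T\le1$, such that
\[
\ip{[K]}{[L]}=\mathcal K(K,L),\qquad T^d[K]=[K+d]\quad\text{for all }d>0 .
\]
\end{lem}

Let $\cA$ be the closure of the set of finite sums $\sum_jw_j[K_j]$ with $0\in K_j$ and $\sum_jw_j=1$. It is a closed affine subspace. For a vector $f$, let $\rho_f$ be its spectral measure with respect to $T$, which is a finite measure on $[0,1]$. For $d,\delta>0$ define
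\begin{align*}
\cE_d(f)&=\ip f{(1-T^d)f}=\int(1-x^d)\,\rho_f(dx),\\
h_{f,\delta}(d)&=\int\Big(1-x^d+\frac{(x^d-x^\delta)^2}{1+x^d}\Big)\rho_f(dx)
=\int\Big(\frac{(1+x^\delta)^2}{1+x^d}-2x^\delta\Big)\rho_f(dx).
\end{align*}
The first expression for $h_{f,\delta}$ shows that $h_{f,\delta}\ge0$ and $h_{f,\delta}(\delta)=\cE_\delta(f)$. The second shows that $h_{f,\delta}$ is nondecreasing. For $x\in(0,1)$,
\begin{equation}\label{concave}
\frac{\partial^2}{\partial d^2}\,\frac1{1+x^d}=-(\ln x)^2\,\frac{x^d(1-x^d)}{(1+x^d)^3}<0 .
\end{equation}
The first two derivatives of $1/(1+x^d)$ in $d$ are bounded in $x$, locally uniformly in $d>0$, and they vanish for $x\in\{0,1\}$. Hence $h_{f,\delta}$ is concave and twice continuously differentiable. If $\rho_f((0,1))>0$, then $h_{f,\delta}''<0$ everywhere.

Write $G_n^\delta=\{0,\delta,\dots,(n-1)\delta\}$. The following lemma is the core of the paper.

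\begin{lem}\label{l.key}
Let $F$ be admissible. For every $\delta>0$ the limit $\theta(\delta)=\lim_nF(G_n^\delta)/n$ exists, and
\begin{equation}\label{cap}
\theta(\delta)=\lim_{n\to\infty}\cE_\delta([G_n^\delta])=\inf_{f\in\cA}\cE_\delta(f).
\end{equation}
Moreover, for every $M=\{t_1<\dots<t_n\}$, every $f\in\cA$ and every $\delta>0$,
\begin{equation}\label{key}
F(\{0\})+\sum_{i=1}^{n-1}\theta(d_i)\ \le\ F(M)\ \le\ 2\|f\|^2+\sum_{i=1}^{n-1}h_{f,\delta}(d_i).
\end{equation}
\end{lem}

For $F=\HH_\eta(\cdot)$ we have $F(\{0\})=1$ and $\theta(\delta)=\delta\HH_\eta^\delta$. The strict inequalities come from the next lemma.

\begin{lem}\label{l.min}
Let $F=\HH_\eta(\cdot)$, where $\eta$ satisfies {\bf C1--C2}. For every $\delta>0$ there is $f_\delta\in\cA$ such that $\cE_\delta(f_\delta)=\theta(\delta)$, $2\|f_\delta\|^2\le C_\delta$ and $\rho_{f_\delta}((0,1))>0$.
\end{lem}

The last lemma is needed only for Theorem \ref{t.queue}. Put $\Delta=\Delta(u)$ and, for $t>0$,
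\[
E_t=\{X(t)-ct>u\},\qquad\beta(t)=\frac{u+ct}{\sigma(t)},\qquad p(t)=\Psi(\beta(t)),\qquad J(u)=\int_0^\infty p(t)\,dt .
\]

\begin{lem}\label{l.gauss}
Under the assumptions of Theorem \ref{t.queue}, there is $\ve_u\to0$ with $u\ve_u\to\infty$ such that the following holds as $u\to\infty$, with $I_a=\{t:|t-ut_*|\le au\ve_u\}$.
\begin{itemize}
\item[(a)] The integral of $p$ over $(0,\infty)\setminus I_1$, and its sum over the points of $\Delta\Lambda$ in this set, are $o(J(u))$.
\item[(b)] Uniformly in $t\in I_3$ and in $k$ from a bounded set, $p(t+\Delta k)\sim p(t)$. For every nonempty finite $K$, uniformly in $t\in I_3$,
\[
\pk{\textstyle\bigcup_{k\in K}E_{t+\Delta k}}\sim\HH_\eta(K)\,p(t).
\]
\item[(c)] For large $u$ and all $s,t\in I_3$,
\[
\pk{E_s\cap E_t}\le\big(p(s)+p(t)\big)\,e^{-\sigma_\eta^2((s-t)/\Delta)/6}.
\]
\end{itemize}
\end{lem}

The lemmas are proved in Section \ref{s.lemmas}.

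\subsection{Proof of Theorem \ref{t.queue}.}
Let $L$ be a period of $\Lambda$. By Lemma \ref{l.min}, $\HH_\eta^\Lambda\ge\HH_\eta^L=\cE_L(f_L)/L>0$. The constant is finite because $\HH_\eta(M)\le\#M$.

Let $S$ be a multiple of $L$ and put $K=\Lambda\cap[0,S)$. Consider the blocks $D_j=\Delta(jS+K)$ for the integers $j$ with $jS\Delta\in I_2$. For large $u$ we have $\Delta\le1$, and these blocks cover $\Delta\Lambda\cap I_1$ and lie in $I_3$. By Lemma \ref{l.gauss}(a) and (b), $S\Delta\sum_jp(jS\Delta)\sim J(u)$, and therefore
\[
\sum_j\pk{\textstyle\bigcup_{t\in D_j}E_t}\sim\frac{\HH_\eta(K)}S\,\frac{J(u)}\Delta .
\]
By (b) and (c),
\[
\sum_{j<j'}\ \sum_{s\in D_j,\,t\in D_{j'}}\pk{E_s\cap E_t}\le(1+o(1))\frac{\Sigma_S}S\,\frac{J(u)}\Delta,
\qquad\Sigma_S=\sum_{k\in K}\sum_{l\in\Lambda\setminus K}e^{-\sigma_\eta^2(k-l)/6}.
\]
The grid has a bounded number of points in each unit interval, so {\bf C2} implies that $\Sigma_S$ is bounded in $S$. The points outside the blocks contribute $o(J(u))$ by (a). The claim follows from the Bonferroni inequalities on letting $u\to\infty$ and then $S\to\infty$. \QED

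\subsection{Proof of Theorem \ref{t.finite}.}
The lower bound is the one in \eqref{key}. For the upper bound take $f=f_\delta$ and $h=h_{f,\delta}$, so that $h(\delta)=\theta(\delta)$. The function
\[
\psi(d)=h(\delta)+h'(\delta)(d-\delta)-h(d)
\]
vanishes at $\delta$ together with its derivative. By \eqref{concave} and Lemma \ref{l.min}, $\psi''$ is continuous and positive. So $\psi(d)$ is at least a positive multiple of $(d-\delta)^2$ on $[\delta/2,3\delta/2]$. By convexity it is at least a positive multiple of $|d-\delta|$ elsewhere. Thus $\psi(d)\ge\kappa_\delta\,\omega(d-\delta)$ for some $\kappa_\delta>0$ and all $d>0$.

Now \eqref{key} gives, for every $M=\{t_1<\dots<t_n\}$,
\begin{equation}\label{general}
\HH_\eta(M)\le C_\delta+(n-1)\theta(\delta)+h'(\delta)\big(t_n-t_1-(n-1)\delta\big)-\kappa_\delta\sum_{i=1}^{n-1}\omega(d_i-\delta).
\end{equation}
If $t_n-t_1=(n-1)\delta$, this is the upper bound in \eqref{main}. \QED

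\subsection{Proof of Theorem \ref{t.opt}.}
Put $M_n=\{t_1,\dots,t_n\}$. For $t_n\le S<t_{n+1}$ we have $\Lambda\cap[0,S]=M_n$ and $S\sim n\delta$. By \eqref{general},
\[
\frac{\HH_\eta(M_n)}n\le\theta(\delta)-\frac{\kappa_\delta}n\sum_{i=1}^{n-1}\omega(d_i-\delta)+o(1).
\]
This proves the first claim. If $\HH_\eta^\Lambda=\HH_\eta^\delta$, it also shows that $\frac1n\sum_{i<n}\omega(d_i-\delta)\to0$. Since $|x|\le\ve+\omega(x)/\ve$ for every $\ve\in(0,1]$, we get $\frac1n\sum_{i\le n}|d_i-\delta|\to0$.

Conversely, suppose that this average tends to $0$. By \eqref{cap}, $\theta$ is an infimum of concave functions, and $0\le\theta\le1$. Hence $|\theta(d)-\theta(\delta)|$ is at most a constant multiple of $|d-\delta|$ for all $d>0$. The lower bound in \eqref{key} then gives $\liminf_n\HH_\eta(M_n)/n\ge\theta(\delta)$. \QED

\subsection{Proof of Theorem \ref{t.mono}.}
By \eqref{kernel}, the sum in \eqref{dirichlet} equals $\cE_\delta(\sum_jw_j[K_j])$. As $\cE_\delta$ is continuous, \eqref{dirichlet} follows from \eqref{cap}.

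Fix $\delta>0$ and put $e(d)=\cE_d(f_\delta)=\int(1-x^d)\rho_{f_\delta}(dx)$. Then $\theta\le e$ on $(0,\infty)$, with equality at $\delta$. Since $\rho_{f_\delta}((0,1))>0$, the function $e$ is positive and strictly concave, and $e(d)/d$ is strictly decreasing. So $\theta(\delta)>0$. If $\delta=a\delta_1+(1-a)\delta_2$ with $a\in(0,1)$ and $\delta_1\ne\delta_2$, then
\[
\theta(\delta)=e(\delta)>ae(\delta_1)+(1-a)e(\delta_2)\ge a\theta(\delta_1)+(1-a)\theta(\delta_2).
\]
Finally, for $d>\delta$ we have $\HH_\eta^d\le e(d)/d<e(\delta)/\delta=\HH_\eta^\delta$. \QED

\subsection{Proof of Theorem \ref{t.levels}.}
Fix $q>0$. Let $\nu$ be the product of $\mathbb P$ and the measure $q\,ds$ on $\R$, and put
\[
\xi(t)=e^{-q(t-s)}\,\mathbf 1\{t\ge s,\ Y(t)\in A\}.
\]
Integration over $s$ gives $F(M)=\E\,\chi(\{t\in M:Y(t)\in A\})$. Here $\chi(\emptyset)=0$, and $\chi(D)=1+\sum_j(1-e^{-ql_j})$ for a nonempty finite set $D$ with consecutive gaps $l_j$. Hence $F$ is invariant under translations and reflection.

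For nonempty finite sets $D_-\subset(-\infty,0]$ and $D_+\subset[0,\infty)$,
\[
\chi(D_-)+\chi(D_+)-\chi(D_-\cup D_+)=e^{q\max D_-}\,e^{-q\min D_+}.
\]
The left side is $0$ if one of the sets is empty. It follows that
\[
\mathcal K(K,L)=\E\big[\Phi_K(Y(-\,\cdot))\,\Phi_L(Y)\big],\qquad\Phi_L(Y)=\max_{t\in L}e^{-qt}\mathbf 1\{Y(t)\in A\}.
\]
Applying \eqref{RP} to linear combinations of the $\Phi_L$, we see that $F$ is admissible.

Let $f\in\cA$. The function $h_{f,\delta}$ is nonnegative, nondecreasing and concave. So its tangent at $\delta$ gives $h_{f,\delta}(d)\le a_0+a_1d$, with $a_0,a_1\ge0$ and $a_0+a_1\delta=\cE_\delta(f)$. By \eqref{key}, $F(M)\le2\|f\|^2+a_0\#M+a_1S$ for every finite $M\subset[0,S]$. Consequently
\begin{equation}\label{EF}
\E F(N\cap[0,S])\le2\|f\|^2+S\,\cE_\delta(f)/\delta .
\end{equation}

In the integral defining $F(N\cap[0,S])$, the range $s<0$ contributes at most $1$ and the range $s>S$ contributes nothing. Since $N$ and $Y$ are independent and stationary, the range $s\in[0,S]$ has expectation
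\[
q\int_0^S\E\big[e^{-q\tau_N}\mathbf 1\{\tau_N\le S-s\}\big]ds .
\]
Therefore $\E F(N\cap[0,S])/S\to q\,\E e^{-q\tau_N}$. By \eqref{EF} and \eqref{cap}, this limit is at most $\theta(\delta)/\delta$. For $N=N_\delta$ it equals $\theta(\delta)/\delta$, by the definition of $\theta$. This proves the first inequality. The second follows because $(1-\E e^{-q\tau})/q$ increases to $\E\tau$ as $q\downarrow0$, for every $\tau$ with values in $[0,\infty]$. \QED

\subsection{Proofs of the lemmas.}\label{s.lemmas}\

\medskip
\noindent{\bf Proof of Lemma \ref{l.RP}.}
Invariance was noted after \eqref{vario}. A function of the form in {\bf C1} is a pointwise limit of finite sums $\sum_ja_j(1-e^{-s_j|t|})$ with $a_j,s_j>0$. By the continuity stated after \eqref{vario}, it is enough to prove positive semidefiniteness when $\sigma_\eta^2$ is such a sum.

Let $V=(V_j)$ consist of independent centered stationary Ornstein--Uhlenbeck processes with covariances $a_je^{-s_j|t|}$. The increments of $\sum_jV_j$ have the same variances as those of $\sqrt2\eta$. By \eqref{vario}, we may therefore compute $\HH_\eta(\cdot)$ with $\xi(t)=\exp(\sum_j(V_j(t)-a_j/2))$.

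Put $\pi_K(x,v)=\mathbb P(\max_{t\in K}\xi(t)>x\mid V(0)=v)$. Since $V$ is a reversible Markov process,
\[
\mathcal K(K,L)=\int_0^\infty\pk{\max_{-K}\xi>x,\ \max_L\xi>x}dx=\int_0^\infty\E\big[\pi_K(x,V(0))\,\pi_L(x,V(0))\big]dx .
\]
This is a Gram kernel, so it is positive semidefinite. \QED

\noindent{\bf Proof of Lemma \ref{l.hilbert}.}
Equip the finite real linear combinations of the symbols $[K]$ with the semi-inner product defined by $\mathcal K$. Define $T_d[K]=[K+d]$ and extend linearly. Translation invariance gives $\mathcal K(K+d,L)=\mathcal K(K,L+d)$, so $T_d$ is symmetric. Hence $\|T_dv\|^2=\ip v{T_{2d}v}\le\|v\|\,\|T_{2d}v\|$, and by iteration
\[
\|T_dv\|\le\|v\|^{1-2^{-k}}\,\|T_{2^kd}v\|^{2^{-k}},\qquad k\ge1 .
\]
By \eqref{kernel}, $\|[K+d]\|^2\le F(K)$, so $\sup_d\|T_dv\|<\infty$. Letting $k\to\infty$ gives $\|T_dv\|\le\|v\|$.

Now factor out the null vectors and complete the space. The operators $T_d$ become a semigroup of self-adjoint contractions, with $T_d=T_{d/2}^2\ge0$. Put $T=T_1$. By uniqueness of positive roots, $T_d=T^d$ for rational $d>0$. For $0<d<d'$ we have $T_d-T_{d'}=T_{d/2}(1-T_{d'-d})T_{d/2}\ge0$. So $T^{r'}\le T_d\le T^r$ for all rationals $0<r<d<r'$. Letting $r,r'\to d$ gives $T_d=T^d$. \QED

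\noindent{\bf Proof of Lemma \ref{l.key}.}
\underline{\emph{Two identities.}}
Let $K\subset(0,\infty)$ and $0\in L$. Then $(-L)\cup K\cup\{0\}=(-L)\cup K$, so \eqref{kernel} gives
\[
\mathcal K(L,K\cup\{0\})-\mathcal K(L,K)=F(K\cup\{0\})-F(K).
\]
The right side does not depend on $L$. Taking affine combinations and limits, we obtain
\begin{equation}\label{charge}
\ip\phi{[K\cup\{0\}]-[K]}=F(K\cup\{0\})-F(K)\qquad\text{for all }\phi\in\cA .
\end{equation}
Given $M$, put $g_i=[\{t_j-t_i:j\ge i\}]\in\cA$ and $P_i=T^{d_i}$. Then $P_ig_{i+1}=[\{t_j-t_i:j>i\}]$, and $[\emptyset]=0$. We add the points of $M$ one at a time from right to left, and use \eqref{charge} at each step. This gives
\begin{equation}\label{tele}
F(M)=\ip{\phi_n}{g_n}+\sum_{i<n}\ip{\phi_i}{g_i-P_ig_{i+1}}\qquad\text{for all }\phi_1,\dots,\phi_n\in\cA .
\end{equation}
Next, for arbitrary vectors $e_1,\dots,e_n$, put $v_i=e_i-e_{i+1}$ and $z_i=e_i+e_{i+1}$. Expanding the right side below, we check that
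\begin{equation}\label{quad}
\sum_{i\le n}\|e_i\|^2-\sum_{i<n}\ip{e_i}{P_ie_{i+1}}
=\frac{\|e_1\|^2+\|e_n\|^2}2+\frac14\sum_{i<n}\Big(\ip{v_i}{(1+P_i)v_i}+\ip{z_i}{(1-P_i)z_i}\Big).
\end{equation}

\underline{\emph{Upper bound in \eqref{key}.}}
Let $f\in\cA$ and $e_i=g_i-f$. In \eqref{tele} choose $\phi_i=2f-g_i=f-e_i$, which belongs to $\cA$. The first term is $\|f\|^2-\|e_n\|^2$. The term with index $i<n$ is
\[
\ip{f-e_i}{(1-P_i)f+e_i-P_ie_{i+1}}=\cE_{d_i}(f)+\ip{P_if}{v_i}-\|e_i\|^2+\ip{e_i}{P_ie_{i+1}} .
\]
Put $P=T^\delta$. Since $\sum_{i<n}v_i=e_1-e_n$,
\[
\sum_{i<n}\ip{P_if}{v_i}=\ip{Pf}{e_1-e_n}+\sum_{i<n}\ip{(P_i-P)f}{v_i}.
\]
We apply \eqref{quad} and drop the terms $\ip{z_i}{(1-P_i)z_i}\ge0$. The result is
\begin{align*}
F(M)\le{}&\|f\|^2+\ip{Pf}{e_1-e_n}-\frac{\|e_1\|^2+\|e_n\|^2}2\\
&+\sum_{i<n}\Big(\cE_{d_i}(f)+\ip{(P_i-P)f}{v_i}-\frac14\ip{v_i}{(1+P_i)v_i}\Big).
\end{align*}
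The first line on the right is at most $\|f\|^2+\|Pf\|^2\le2\|f\|^2$. In the second line we complete the square, using $\ip yv-\frac14\ip v{Bv}\le\ip y{B^{-1}y}$ with $B=1+P_i\ge1$. The $i$-th summand is then at most
\[
\cE_{d_i}(f)+\ip{(P_i-P)f}{(1+P_i)^{-1}(P_i-P)f}=h_{f,\delta}(d_i).
\]
The equality holds because $P_i$ and $P$ are functions of $T$. This proves the upper bound.

\underline{\emph{Proof of \eqref{cap}.}}
Write $F_n=F(G_n^\delta)$. By translation invariance,
\[
F_{n+1}-F_n=\int\Big(\xi(0)-\max_{1\le k\le n}\xi(k\delta)\Big)^+d\nu .
\]
These increments are nonnegative and nonincreasing. So $\theta(\delta)$ exists and equals their limit. By \eqref{kernel},
\[
\cE_\delta([G_n^\delta])=(2F_n-F_{2n-1})-(2F_n-F_{2n})=F_{2n}-F_{2n-1}\to\theta(\delta).
\]
On the other hand, the upper bound with $M=G_n^\delta$ reads $F_n\le2\|f\|^2+(n-1)\cE_\delta(f)$. Hence $\theta(\delta)\le\cE_\delta(f)$ for every $f\in\cA$, and \eqref{cap} follows.

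\underline{\emph{Lower bound in \eqref{key}.}}
Choose $\phi_i=g_i$ in \eqref{tele}, and apply \eqref{quad} with $e_i=g_i$. This time we drop the terms containing $v_i$, and get
\[
F(M)\ge\frac{\|g_1\|^2+\|g_n\|^2}2+\sum_{i<n}\cE_{d_i}\Big(\frac{g_i+g_{i+1}}2\Big).
\]
By \eqref{kernel}, $\|[K]\|^2\ge F(\{0\})$ whenever $0\in K$. Since $(g_i+g_{i+1})/2\in\cA$, the $i$-th summand is at least $\theta(d_i)$ by \eqref{cap}. \QED

\noindent{\bf Proof of Lemma \ref{l.min}.}
By \eqref{gamma}, $\mathcal K(\{s\},\{t\})=\gamma(s+t)$. A minimum of two maxima is the maximum of the pairwise minima. So \eqref{kernel} gives, for all $d\ge0$ and $m,n\ge1$,
\begin{equation}\label{sandwich}
\gamma(d)\le\mathcal K(G_m^\delta,G_n^\delta+d)\le\sum_{k=0}^\infty(k+1)\gamma(d+k\delta).
\end{equation}
Thus the inner products $\ip{[G_m^\delta]}{[G_n^\delta]}$ are bounded by $C_\delta/2$. By \eqref{kernel} they are nondecreasing in both indices, so they converge as $m,n\to\infty$. It follows that $[G_n^\delta]$ is a Cauchy sequence. Its limit $f_\delta$ lies in $\cA$ and satisfies $2\|f_\delta\|^2\le C_\delta$. By \eqref{cap}, $\cE_\delta(f_\delta)=\theta(\delta)$.

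The bounds \eqref{sandwich} pass to $\ip{f_\delta}{T^df_\delta}=\int x^d\rho_{f_\delta}(dx)$. By {\bf C2} and \eqref{gamma}, the upper bound tends to $0$ as $d\to\infty$, so $\rho_{f_\delta}(\{1\})=0$. The lower bound is positive, so $\rho_{f_\delta}((0,1))>0$. \QED

\noindent{\bf Proof of Lemma \ref{l.gauss}.}
For both types of input, $\sigma^2$ is increasing and concave on $[0,\infty)$. Moreover, $\sigma^2(t)\sim at^{2\alpha}$ and $(\sigma^2)'(t)\sim2\alpha at^{2\alpha-1}$ as $t\to\infty$, for some $a>0$. Put $m=\inf_{t>0}\beta(t)$.

\underline{\emph{Part (a).}}
We have $\beta(us)/u^{1-\alpha}\to a^{-1/2}(1+cs)s^{-\alpha}$, locally uniformly in $s>0$. The limit has its only minimum at $t_*$. Small and large $s$ are controlled by the bounds $\beta(t)\ge u/\sigma(t)$ and $\beta(t)\ge ct/\sigma(t)$. Hence $m\sim\beta(ut_*)$, which is of order $u^{1-\alpha}$. Also, for every $\ve>0$ there is $\ve'>0$ such that $\beta^2(t)\ge(1+\ve')m^2$ whenever $|t-ut_*|\ge\ve u$ and $u$ is large.

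The grid $\Delta\Lambda$ has polynomially many points in $[0,u^2]$. For $t>u^2$, $\beta(t)$ is at least a constant multiple of $t^{1-\alpha}$. So the sum and the integral of $p$ over $|t-ut_*|\ge\ve u$ are $O(e^{-(1+\ve'/2)m^2/2})$. Integration over $[ut_*,ut_*+1]$ shows that $J(u)\ge e^{-(1+o(1))m^2/2}$. Thus (a) holds if $\ve_u$ tends to $0$ slowly enough.

\underline{\emph{Part (b).}}
Put $\lambda=(u+ct)/\sigma^2(t)$, so that $\lambda\sigma(t)=\beta(t)$. For both types of input, uniformly in $t,t'\in I_4$ and $k\in\R$,
\begin{equation}\label{three}
\lambda\Delta=O(1),\qquad\frac\lambda2(\sigma^2)'(t')\to\frac{\alpha(1+ct_*)}{t_*}=c,\qquad\frac{\lambda^2}2\sigma^2(\Delta k)=(1+o(1))\sigma_\eta^2(k).
\end{equation}
Therefore $(\beta^2/2)'(t)=\lambda\big(c-\frac\lambda2(\sigma^2)'(t)\big)=o(1/\Delta)$ on $I_4$. Since $\Psi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, the first claim follows.

For the second claim, write $\beta=\beta(t)$. By \eqref{three},
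\begin{align*}
r_k&:=\lambda^2\cov\big(X(t+\Delta k)-X(t),X(t)\big)\\
&=\frac{\lambda^2}2\big(\sigma^2(t+\Delta k)-\sigma^2(t)-\sigma^2(\Delta k)\big)=\lambda\Delta ck-\sigma_\eta^2(k)+o(1),
\end{align*}
which is bounded. Condition on $X(t)=u+ct+w/\lambda$. The variables
\[
W_k=\lambda\big(X(t+\Delta k)-c(t+\Delta k)-u\big),\qquad k\in K,
\]
are then jointly Gaussian, with means
\[
w(1+r_k/\beta^2)+r_k-\lambda\Delta ck=w(1+o(1))-\sigma_\eta^2(k)+o(1)
\]
and covariances $(2+o(1))\cov(\eta(k),\eta(l))-r_kr_l/\beta^2$. The error terms do not depend on $w$. Writing $\mathbb P_w$ for the conditional law, we have
\[
\pk{\textstyle\bigcup_{k\in K}E_{t+\Delta k}}=\frac{e^{-\beta^2/2}}{\beta\sqrt{2\pi}}\int_\R e^{-w-w^2/(2\beta^2)}\,\mathbb P_w\Big(\max_{k\in K}W_k>0\Big)dw .
\]
The conditional probability has Gaussian decay as $w\to-\infty$, uniformly in $t\in I_3$ and large $u$. By dominated convergence, for any choice of $t=t(u)\in I_3$, the integral tends to
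\[
\int_\R e^{-w}\,\pk{\max_{k\in K}\big(\sqrt2\eta(k)-\sigma_\eta^2(k)\big)>-w}dw=\HH_\eta(K).
\]

\underline{\emph{Part (c).}}
Let $r$ be the correlation of $X(s)$ and $X(t)$, and put $\bar\beta=(\beta(s)+\beta(t))/2\ge m$. On $E_s\cap E_t$ we have $X(s)/\sigma(s)+X(t)/\sigma(t)>2\bar\beta$. Since $\Psi(x)e^{x^2/2}$ is decreasing,
\[
\pk{E_s\cap E_t}\le\Psi\Big(\bar\beta\sqrt{\tfrac2{1+r}}\Big)\le\Psi(\bar\beta)\,e^{-m^2(1-r)/4}\le\big(p(s)+p(t)\big)e^{-m^2(1-r)/4}.
\]
By concavity, $|\sigma^2(s)-\sigma^2(t)|\le\sigma^2(s-t)$. For large $u$ we also have $|s-t|\le\min(s,t)$, so that $\sigma(s)+\sigma(t)\ge2\sigma(s-t)$. These two bounds give $(\sigma(s)-\sigma(t))^2\le\sigma^2(s-t)/4$. Hence
\[
1-r=\frac{\sigma^2(s-t)-(\sigma(s)-\sigma(t))^2}{2\sigma(s)\sigma(t)}\ge\frac{3\sigma^2(s-t)}{8\sigma(s)\sigma(t)} .
\]
Finally, $m^2/(\sigma(s)\sigma(t))\sim\lambda^2$ uniformly on $I_3$. By \eqref{three},
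\[
\frac{m^2(1-r)}4\ge\Big(\frac3{16}+o(1)\Big)\sigma_\eta^2\Big(\frac{s-t}\Delta\Big),
\]
and (c) follows because $3/16>1/6$. \QED

\end{document}
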